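# A cubic barrier to efficient model selection for Gaussian Markov random fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gaussian Markov random field with $p$ vertices, maximum degree $d$ and edges of constant strength can be identified from $O(d\log p)$ samples by exhaustive search. This paper concerns the sample size needed by decoders with limited computation. Both the classical guarantees for $\ell_1$-regularization and the strongest previous evidence of hardness have the scaling $d^2$. We show that, in two standard models of computation, the exponent exceeds three. For every $\gamma<2\log_3(2e)\approx3.08$, and for all large $d$ and $p$, our first result shows that a statistical query decoder with sample parameter $d^\gamma$ needs $p^{d^{\Omega(1)}}$ queries. Our second result shows that, from $d^\gamma\log p$ samples, polynomials of degree $d^{\Omega(1)}\log p$ cannot detect a strong clique added to a known model. Both results are unconditional. The query bound extends to elementwise estimation of the inverse covariance matrix and to prediction in sparse linear regression.**

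## I. Introduction

The graph of a Gaussian Markov random field is the sparsity pattern of its inverse covariance matrix. Wang, Wainwright and Ramchandran [1] asked how many samples are needed to recover it, in terms of the graph size $p$, the maximum degree $d$ and the minimum edge strength $\lambda$. One of their aims was to locate the regimes in which efficient methods fall short of the information-theoretic limit. Their benchmark was $\ell_1$-regularized maximum likelihood, which succeeds with $O((d^2+\lambda^{-2})\log p)$ samples under incoherence and conditioning assumptions [2].

For constant $\lambda$, Misra, Vuffray and Lokhov [3] later showed that $O(d\log p)$ samples suffice with no further assumptions, using time $p^{O(d)}$. Kelner, Koehler, Meka and Moitra [4] obtained fixed polynomial time for attractive and walk-summable models, and asked whether general models are computationally hard to learn.

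To our knowledge, the strongest evidence of hardness is due to Kelner, Koehler, Meka and Rohatgi [5]. They gave a low-degree lower bound of nearly $d^2$ samples, based on negatively spiked sparse principal component analysis. The same exponent appears for sparse regression [5], [6], and in the reduction of Brennan and Bresler for weak negative spikes [7]. Larger bounds are known for particular methods, such as the preconditioned Lasso [8].

The instances behind the quadratic bounds cannot give more. Like the clique ensemble of [1], they perturb the identity matrix on about $d$ coordinates. The covariances of those coordinates move by about $1/d$, which thresholding detects from $O(d^2\log p)$ samples. It is therefore natural to guess that $d^2\log p$ is the sample complexity of efficient model selection.

We show that this guess is false for statistical queries and for low-degree polynomials. We keep the clique of [1], but add it to a known, ill-conditioned model of degree six. This model is a noisy linear circuit whose outputs form a large dictionary of linear forms. The hidden clique selects outputs whose sum has extensive cancellation, and the direction that survives is hard to correlate with. The cancellation comes from an inclusion–exclusion identity: a tensor can be a sum of $3^k$ rank-one terms and yet have squared correlation at most about $(2e)^{-k}$ with every rank-one tensor.

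The link between nearly orthogonal sparse combinations and query lower bounds for regression was studied in [9]. The tensor facts we use are classical and are credited where they appear. The new contribution is the ensemble built from them, and the resulting bounds beyond $d^2$.

Section II defines the models and decoders. Section III states the results, and Section IV proves them. Section V discusses what remains open.

## II. Background and problem formulation

### A. Classes of graphical models

For a positive definite $p\times p$ matrix $\Theta$, let $\mathbb P_\Theta=N(0,\Theta^{-1})$. Its graph has an edge $(i,j)$ whenever $i\ne j$ and $\Theta_{ij}\neq0$. Following [1], the class $\mathcal G_{p,d}(\lambda)$ consists of all $\Theta$ whose graph has maximum degree at most $d$ and whose edges satisfy
$$|\Theta_{ij}|\ \ge\ \lambda\sqrt{\Theta_{ii}\Theta_{jj}}.$$
The class places no bound on the condition number. We write $\mathbf 1_S$ for the indicator vector of a set $S$. Logarithms are natural unless a base is shown.

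### B. Decoders and error metrics

A *statistical query decoder* accesses $\mathbb P_\Theta$ through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. [10], where $n\ge1$. It adaptively submits measurable functions $h:\mathbb R^p\to[0,1]$. For each one, the oracle returns an arbitrary number within
$$\max\Big\{\frac1n,\ \sqrt{\frac{\mu(1-\mu)}n}\Big\}\tag{1}$$
of $\mu=\mathbb E_\Theta[h(X)]$. This is the accuracy of an average over $n$ samples.

The decoder may be randomized, and only its number of queries is limited. Its maximal error probability $p_{err}$ is the probability of returning the wrong graph, maximized over $\mathcal G_{p,d}(\lambda)$ and over valid oracles.

A *polynomial test* is a polynomial $f$ in the entries of $n$ i.i.d. samples $X_1^n\in\mathbb R^{n\times p}$. Its power is measured by the change in its mean between two hypotheses, relative to its standard deviation. Polynomials of degree $O(\log p)$ are a standard proxy for polynomial-time tests, including spectral methods [11].

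## III. Main results and consequences

Define
$$\gamma^*:=2\log_3(2e)=3.082\ldots$$
Fix any $\gamma<\gamma^*$ and $\epsilon>0$. There are constants $c>0$ and $d_0$, depending only on $(\gamma,\epsilon)$, such that all results in this section hold whenever
$$d\ge d_0,\qquad p\ge\exp(d^{\epsilon}),\qquad \lambda\le 1/3.\tag{2}$$

### A. Graphical model selection

**Theorem 1.** *If $n\le d^\gamma$, then every decoder that makes at most $p^{d^c}$ queries to $\mathrm{VSTAT}(n)$ has $p_{err}\ge0.49$ over $\mathcal G_{p,d}(\lambda)$.*

**Theorem 2.** *There are a matrix $\Theta_0$ and a random set $S$ such that $\Theta_0$ and*
$$\Theta_S:=\Theta_0+\mathbf 1_S\mathbf 1_S^T\tag{3}$$
*always belong to $\mathcal G_{p,d}(\lambda)$ and have different graphs, and the following holds. If $n\le d^\gamma\log p$, then every polynomial $f(X_1^n)$ of degree at most $d^c\log p$ satisfies*
$$\big|\mathbb E_S\mathbb E_{\Theta_S}[f]-\mathbb E_{\Theta_0}[f]\big|\ \le\ 3d^{-c}\sqrt{\operatorname{Var}_{\Theta_0}(f)}.$$

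At $\lambda=1/3$, exhaustive search succeeds with $O(d\log p)$ samples [3]. In these two models, the price of efficiency is thus a factor of more than $d^2$, where the previous bound gave a factor of about $d$. In particular, no efficient method of either kind can extend the $d^2\log p$ guarantee of [2] to the whole class.

Condition (2) covers two regimes of interest.

- When $d$ is a large constant and $p\to\infty$, Theorem 1 excludes every query bound $p^C$ with $C$ independent of $d$.
- When $\log p$ is of order $d^\epsilon$, the sample size in Theorem 2 is of order $(d\log p)^{(\gamma+\epsilon)/(1+\epsilon)}$. Since $\epsilon$ is arbitrary, no fixed power of $\log p$ can compensate for a quadratic or cubic dependence on $d$.

### B. Inverse covariance estimation and regression

**Corollary 1.** *Let $n\le d^\gamma$. No estimator making at most $p^{d^c}$ queries to $\mathrm{VSTAT}(n)$ achieves $\max_{ij}|\widehat\Theta_{ij}-\Theta_{ij}|<1/2$ with probability $2/3$ for all $\Theta\in\mathcal G_{p,d}(\lambda)$ with entries in $[-3,3]$.*

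The next result allows the estimate of a sparse regression vector to be dense.

**Corollary 2.** *Consider the models $y=\langle\beta,x\rangle+w$, where $x\in\mathbb R^{p-1}$ is centered Gaussian with unknown covariance, $\beta$ is $d$-sparse, and $w\sim N(0,\tau^2)$ is independent of $x$. Suppose that for every such model, a procedure returns with probability $2/3$ a vector $b$ satisfying $\mathbb E_x\langle b-\beta,x\rangle^2\le\tau^2/2$. If it uses $\mathrm{VSTAT}(n)$ with $n\le d^\gamma$, then it needs more than $p^{d^c-2}$ queries.*

## IV. Proofs

We may assume that $3\le\gamma<\gamma^*$ and $\epsilon\le1$. The phrase "for large $d$" means for $d\ge d_0(\gamma,\epsilon)$, uniformly over $p\ge\exp(d^\epsilon)$. All four results follow from one restricted ensemble.

**Proposition 1.** *There is a constant $c\in(0,1)$ such that, for large $d$, there exist an invertible matrix $B$, a vertex set $O$, and a random subset $S\subseteq O$ with $|S|\ge2$, with the following properties.*

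*(a) The matrices $\Theta_0=B^TB$ and $\Theta_S$ belong to $\mathcal G_{p,d}(1/3)$ and have entries in $[-3,3]$. Moreover, $(\Theta_0)_{OO}=I$.*

*(b) Under $\mathbb P_{\Theta_S}$, the vector $BX$ has law $N(0,I-vv^T)$, where $v=v(S)$ satisfies $1-\|v\|^2\ge p^{-11}$.*

*(c) If $v'$ is an independent copy of $v$, then for all integers $1\le j\le d^c\log p$,*
$$\mathbb E\langle v,v'\rangle^{2j}\ \le\ \Big(\frac{j}{d^{\gamma+2c}\log p}\Big)^j.\tag{4}$$

By (a), the set $S$ spans no edges under $\Theta_0$ and is a clique under $\Theta_S$, so the two graphs differ. Subsection A derives the main results from the proposition, using the methods of [10] and [12]. Subsections B–D prove the proposition.

### A. From overlaps to lower bounds

The change of variables $Z=BX$ preserves statistical queries and polynomial degrees. We therefore compare $\mathbb Q=N(0,I)$ with $N(0,I-vv^T)$. Let $L_v$ be the likelihood ratio for one sample. A Gaussian integral gives
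$$\mathbb E_{\mathbb Q}[L_vL_{v'}]=\det(I-vv^Tv'v'^T)^{-1/2}=(1-\langle v,v'\rangle^2)^{-1/2}.\tag{5}$$

*1) Proof of Theorem 2:* Let $L_v^{(i)}$ be the Hermite component of degree $i$ of the $n$-sample likelihood ratio. For $t\in[0,1]$, replace each sample $Z$ by $tZ+\sqrt{1-t^2}\,Z'$, with $Z'$ an independent standard Gaussian vector. This changes $v$ to $tv$ and multiplies $L_v^{(i)}$ by $t^i$. By (5), it follows that $\mathbb E_{\mathbb Q^n}[L_v^{(i)}L_{v'}^{(i)}]$ is the coefficient of $t^i$ in $(1-t^2\langle v,v'\rangle^2)^{-n/2}$.

Let $D=\lfloor d^c\log p\rfloor$. For $j\le D$ we have $n+j\le2d^\gamma\log p$. Hence (4) gives, for large $d$,
$$\begin{aligned}
\Big\|\sum_{i=1}^{D}\mathbb E_vL_v^{(i)}\Big\|_{L^2(\mathbb Q^n)}^2
&=\sum_{1\le j\le D/2}\binom{n/2+j-1}{j}\,\mathbb E\langle v,v'\rangle^{2j}\\
&\le\sum_{1\le j\le D/2}\Big(\frac{e(n+j)}{d^{\gamma+2c}\log p}\Big)^j
\ \le\ \sum_{j\ge1}(2e\,d^{-2c})^j\ \le\ 9d^{-2c}.
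\end{aligned}$$
The difference of means in Theorem 2 is the inner product of $\sum_{i=1}^D\mathbb E_vL_v^{(i)}$ with $f-\mathbb E_{\mathbb Q^n}f$. The Cauchy–Schwarz inequality completes the proof. ∎

*2) Proof of Theorem 1:* We prove a stronger statement about testing.

**Lemma 1.** *Let $n\le d^\gamma$. Every test of $\Theta_0$ against the family $\{\Theta_S\}$ that makes at most $p^{d^c}$ queries to $\mathrm{VSTAT}(n)$ has maximal error probability at least $0.49$.*

*Proof.* Fix a query $h$. Let $\mu_0$ and $V$ be its mean and variance under $\mathbb Q$, and let $\mu_v=\mathbb E_{\mathbb Q}[hL_v]$. Call $v$ *exposed* by $h$ if $\mu_0$ is not a valid answer under the model $v$. If $V=0$, nothing is exposed, so assume that $V>0$.

If $v$ is exposed and $\delta=|\mu_v-\mu_0|$, then (1) gives
$$V\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+\delta<2n\delta^2 .$$
Let $A$ be the set of exposed $v$ for which $\mu_v-\mu_0$ has a given sign, and let $\pi=\mathbb P[v\in A]$. Then
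$$\pi\sqrt{V/(2n)}\ \le\ \big|\mathbb E_{\mathbb Q}\big[(h-\mu_0)\,\mathbb E_v[(L_v-1)\mathbf 1_{v\in A}]\big]\big|.$$
Applying Cauchy–Schwarz and (5) yields
$$\frac{\pi^2}{2n}\le\mathbb E\Big[\big((1-\langle v,v'\rangle^2)^{-1/2}-1\big)\mathbf 1_{v,v'\in A}\Big]
\le\frac{\pi^2}{4n}+p^6\,\mathbb P\Big[\langle v,v'\rangle^2>\frac1{4n}\Big].$$
The last step uses $(1-x)^{-1/2}-1\le x$ for $0\le x\le1/4$, together with property (b).

Take $j=\lfloor d^c\log p\rfloor$ in (4). By Markov's inequality, the last probability is at most $(4d^{-c})^j\le p^{-7d^c}$ for large $d$. Thus $\pi^2\le4np^{6-7d^c}\le p^{-6d^c}$. Counting both signs, each query exposes a set of probability at most $2p^{-3d^c}$.

Now let the oracle answer $\mu_0$ whenever this is valid, and answer exactly otherwise. Fix the random seed of the test and consider the queries it makes under $\Theta_0$. With probability at least $1-2p^{-2d^c}$, none of them exposes $v$. In that case the test has the same transcript under $\Theta_S$ as under $\Theta_0$. Its error under $\Theta_0$ and its average error under $\Theta_S$ therefore sum to at least $1-2p^{-2d^c}\ge0.98$. ∎

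A decoder yields such a test by comparing its output with the graph of $\Theta_0$. This proves Theorem 1. ∎

*3) Proofs of the corollaries:* Since $\max_{ij}|(\Theta_S-\Theta_0)_{ij}|=1$, an estimator as in Corollary 1 would give a test with error at most $1/3$. This contradicts Lemma 1.

For Corollary 2 we may take $n=d^\gamma$, because more accurate answers remain valid. Suppose that the procedure uses at most $p^{d^c-2}$ queries. For each $o\in O$, run it with response $X_o$ and covariates $X_{-o}$. This regression is $d$-sparse by (a). Then query the indicator of the event
$$|X_o-\langle b,X_{-o}\rangle|\le1 .$$

Under $\Theta_0$, the residual is centered Gaussian with variance at least $1/(\Theta_0)_{oo}=1$, so the event has probability below $0.69$. Under $\Theta_S$ with $o\in S$, we have $\tau^2=1/2$. With probability at least $2/3$, the residual variance is then at most $3/4$, and the event has probability above $0.75$.

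For large $d$, the tolerance (1) is below $0.03$. Rejecting $\Theta_0$ when one of these indicator queries returns more than $0.72$ thus gives a test with error at most $1/3$. It uses at most $p(p^{d^c-2}+1)\le p^{d^c}$ queries, contradicting Lemma 1. ∎

### B. A short sum that is far from every rank-one tensor

We view a real tensor $T$ of order $q$ as a multilinear form. Its spectral norm $\|T\|$ is the maximum of $|T(x_1,\dots,x_q)|$ over unit vectors, and $\|T\|_F$ is its Frobenius norm. Define
$$\rho(T):=\|T\|^2/\|T\|_F^2 .$$
The Kronecker product $A\boxtimes A'$ of two tensors of order $q$ is again of order $q$. Its entry at $((i_1,i_1'),\dots,(i_q,i_q'))$ is $A(i_1,\dots,i_q)A'(i_1',\dots,i_q')$. The following fact is known in quantum information theory [13].

**Lemma 2.** *If $A$ has nonnegative entries, then $\|A\boxtimes A'\|\le\|A\|\,\|A'\|$.*

*Proof.* Regard the arguments of $A\boxtimes A'$ as matrices $K_1,\dots,K_q$, and write $K_l[i]$ for row $i$ of $K_l$. Then
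$$\Big|\sum_{i}A(i)\,A'(K_1[i_1],\dots,K_q[i_q])\Big|
\le\|A'\|\sum_iA(i)\prod_l\|K_l[i_l]\|
\le\|A'\|\,\|A\|\prod_l\|K_l\|_F.\quad∎$$

The next lemma combines inclusion–exclusion for set partitions [14] with the known spectral norm of the W state [15].

**Lemma 3.** *Let $r\ge2$ and $\ell\ge1$ be integers. Set $k=r\ell$, $q=2r$ and $N=\binom k\ell2^\ell$. There is a nonzero tensor $T\in(\mathbb R^N)^{\otimes q}$ with entries in $\{0,1\}$ such that*
$$T=\sum_{t\in\{0,1,2\}^k}w_{t,1}\otimes\cdots\otimes w_{t,q},\qquad w_{t,i}\in\{-1,0,1\}^N,\tag{6}$$
*and*
$$\rho(T)\le(k+1)^r\,\theta_r^k,\qquad\text{where }\ \theta_r:=\tfrac12(1-1/r)^{r-1}.\tag{7}$$

*Proof.* Index each of the first $r$ modes by the words $\alpha\in\{0,1,2\}^k$ with exactly $\ell$ nonzero letters. Index each of the last $r$ modes by $\{1,2\}^\ell$, padded with unused coordinates to dimension $N$. Concatenating the last $r$ indices gives a word $\zeta\in\{1,2\}^k$. Define
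$$T(\alpha_1,\dots,\alpha_r,\zeta)=\mathbb I\big[\alpha_1,\dots,\alpha_r\text{ have disjoint supports and }\alpha_1+\dots+\alpha_r=\zeta\big].$$

*Decomposition.* Consider the sum
$$\sum_{t\in\{0,1,2\}^k}\ \prod_{b=1}^k\Big((-1)^{\mathbb I[t_b=0]}\ \mathbb I\big[t_b\in\{0,\zeta_b\}\big]\prod_{i=1}^r\mathbb I\big[\alpha_{i,b}\in\{0,t_b\}\big]\Big).\tag{8}$$
Each summand factorizes over the $q$ modes, with factors in $\{-1,0,1\}$. It remains to show that the sum equals $T$.

The sum over $t$ also factorizes over the positions $b$. At position $b$, the choice $t_b=\zeta_b$ contributes $1$ if all the letters $\alpha_{i,b}$ lie in $\{0,\zeta_b\}$. The choice $t_b=0$ contributes $-1$ if all of them vanish. The third choice contributes nothing.

Thus (8) is the indicator that, at every position $b$, some $\alpha_{i,b}$ is nonzero and all nonzero ones equal $\zeta_b$. The words $\alpha_i$ have $r\ell=k$ nonzero letters in total, so each position is then covered exactly once. Hence (8) equals $T$, which proves (6).

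*Frobenius norm.* The central multinomial coefficient is the largest of at most $(k+1)^r$ coefficients that sum to $r^k$. Therefore
$$\|T\|_F^2=2^k\frac{k!}{(\ell!)^r}\ \ge\ \frac{(2r)^k}{(k+1)^r}.$$

*Spectral norm.* Let $W$ be the tensor on $\{0,1,2\}^r\times\{1,2\}$ that indicates the following event: exactly one of the first $r$ indices is nonzero, and it equals the last index.

Contracting the last mode of $W$ with a unit vector $u$ gives a symmetric $r$-linear form. Its value on the diagonal is $r\,x_0^{r-1}(u_1x_1+u_2x_2)$. Banach's theorem [16] states that a symmetric multilinear form on a Euclidean space attains its spectral norm on the diagonal. The maximum here occurs at $x_0^2=1-1/r$, so
$$\|W\|^2=r(1-1/r)^{r-1}=2r\theta_r .$$
Merging the last $r$ modes of $T$ into one cannot decrease its spectral norm, and the merged tensor is a subarray of $W^{\boxtimes k}$. Lemma 2 gives $\|T\|^2\le(2r\theta_r)^k$, and (7) follows. ∎

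As $r\to\infty$, we have $\theta_r^2\to(2e)^{-2}=3^{-\gamma^*}$. This is the source of the exponent $\gamma^*$.

### C. Hiding the tensor

Let $N\ge3$ and $s\ge N^4$. Call a matrix $H\in\{\pm1\}^{s\times N}$ *regular* if $\|H^TH/s-I\|_{\mathrm{op}}\le1/2$. For uniform signs, $\mathbb E\|H^TH/s-I\|_F^2\le N^2/s\le1/9$. By Markov's inequality, at least half of all sign matrices are regular.

Draw $H_1,\dots,H_q$ independently and uniformly from the regular matrices, and set
$$U:=(H_1\otimes\cdots\otimes H_q)\,T\ \in\ \mathbb Z^{s^q}.\tag{9}$$
We treat $U$ as a vector with its Euclidean norm. Regularity gives $\|U\|^2\ge(s/2)^q\|T\|_F^2\ge1$.

**Lemma 4.** *Let $U'$ be an independent copy of $U$, and let $\omega=\langle U,U'\rangle/(\|U\|\|U'\|)$. For every integer $j\ge1$,*
$$\mathbb E\,\omega^{2j}\ \le\ \bigg[\rho(T)^2\Big(\frac{16(N^2+j)}s\Big)^q\bigg]^j .$$

*Proof.* Put $K_i=H_i^TH_i'/s$. Then $\langle U,U'\rangle=s^q\,(T\boxtimes T)(K_1,\dots,K_q)$. Lemma 2 and the lower bound on $\|U\|$ give
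$$|\omega|\le2^q\rho(T)\prod_{i=1}^q\|K_i\|_F.\tag{10}$$

To bound the moments of $\|K_i\|_F$, fix a regular $H$. Let $H'$ have independent uniform signs, and let $G$ be a standard Gaussian $N\times N$ matrix. Using $\cosh x\le e^{x^2/2}$ and $\|H\|_{\mathrm{op}}^2\le3s/2$, we get
$$\mathbb E\exp\Big(\frac{\|H^TH'\|_F^2}{4s}\Big)
=\mathbb E\exp\Big(\frac{\langle HG,H'\rangle}{\sqrt{2s}}\Big)
\le\mathbb E\exp\Big(\frac38\|G\|_F^2\Big)=2^{N^2}.$$
Conditioning $H'$ to be regular costs at most a factor of two. Hence $Y=s\|K_i\|_F^2/4$ satisfies $\mathbb Ee^Y\le e^{N^2}$.

Let $b=N^2+j$. We have $Y^j\le b^je^{j(Y/b-1)}$, and Jensen's inequality gives $\mathbb Ee^{jY/b}\le e^{jN^2/b}\le e^j$. Therefore
$$\mathbb E\|K_i\|_F^{2j}\le\big(4(N^2+j)/s\big)^j .$$
The matrices $K_i$ are independent, so the lemma follows from (10). ∎

### D. The restricted ensemble

We now prove Proposition 1. The vector $U$ depends on $qsN$ hidden signs. However, each of its $3^k$ rank-one terms is described by only $qs$ small integers. We can therefore afford a vertex for every possible term.

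*1) Parameters:* Fix $\gamma'\in(\gamma,\gamma^*)$. Choose a constant $r$ such that
$$\theta_r^2<3^{-\gamma'}\qquad\text{and}\qquad(2er)^{1/r}\le3^{\epsilon/8}.$$
Let $\ell$ be the largest integer with $3^{r\ell}\le d-1$, and take $k,q,N,T$ from Lemma 3. Set
$$c=\frac{\gamma'-\gamma}{q+2},\qquad s=\Big\lfloor\frac{\log p}{2q\log(2N+1)}\Big\rfloor,\qquad\sigma=p^4.$$
Below, $C$ denotes constants depending only on $(\gamma,\epsilon)$. We have $3^k\ge3^{-r}(d-1)$ and $N\le(2er)^\ell\le d^{\epsilon/8}$. Consequently, for large $d$,
$$\rho(T)^2\le d^{-\gamma'},\qquad s\ge\frac{\log p}{C\log d}\ge N^4,\qquad(2N+1)^{qs}\le\sqrt p.\tag{11}$$

*2) The base model:* We build a weighted directed acyclic graph. It has one *input* vertex for each $\xi\in\{1,\dots,s\}^q$. It has one *output* vertex for each pair $(t,y)$, where $t\in\{0,1,2\}^k$ and $y=(y_1,\dots,y_q)$ with $y_i\in\{-N,\dots,N\}^s$. Let $O$ be the set of outputs, and write $y^\otimes=y_1\otimes\cdots\otimes y_q$.

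Connect the inputs to the outputs as follows.

- For every output $(t,y)$ and input $\xi$, create $|y^\otimes(\xi)|$ *leaf* vertices belonging to that pair.
- Join each input to all its leaves by a binary tree directed away from the input.
- Join the leaves of each output to that output by a binary tree directed toward the output.
- Give the edge leaving a leaf the weight $\operatorname{sign}y^\otimes(\xi)$. Give all other edges weight $1$.

Different trees share only leaves. Every vertex has at most two parents and two children, and outputs have no children. Each output has at most $(Ns)^q$ leaves. By (11), the number of vertices is at most $5d\sqrt p\,(Ns)^q$. This is at most $p$ for large $d$, since $d$, $N$ and $s$ are bounded by fixed powers of $\log p$. Add isolated vertices to reach exactly $p$.

Define $Z=BX$ by
$$Z_u=\begin{cases}X_u/\sigma,&u\text{ an input},\\[2pt] X_u-\sum_{u'\to u}\operatorname{weight}(u',u)\,X_{u'},&\text{otherwise}.\end{cases}\tag{12}$$
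In a topological order, $B$ is triangular with nonzero diagonal, so it is invertible. Set $\Theta_0=B^TB$.

*3) The hidden clique:* With $H_1,\dots,H_q$ as in Subsection C, define
$$S=\Big\{\big(t,(H_1w_{t,1},\dots,H_qw_{t,q})\big):\ t\in\{0,1,2\}^k\Big\}.$$
Each vector $H_iw_{t,i}$ has integer entries in $[-N,N]$. Thus $S\subseteq O$, and $|S|=3^k\le d-1$.

*4) Proof of (a):* The off-diagonal entries of $\Theta_0$ are integers, because the only rows of $B$ involving $\sigma$ have a single nonzero entry. Each column of $B$ has at most three nonzero entries, all in $[-1,1]$. The diagonal entries of $\Theta_0$ are therefore at most $3$. The column of an output is its own standard basis vector, so $(\Theta_0)_{OO}=I$.

Adding $\mathbf 1_S\mathbf 1_S^T$ preserves positive definiteness and keeps the off-diagonal entries integral. It raises the diagonal entries on $S$ from $1$ to $2$. In both matrices, all entries thus lie in $[-3,3]$, and every edge has strength at least $1/3$.

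In the graph of $\Theta_0$, a vertex can be adjacent only to its parents, its children, and the other parents of its children. Its degree is at most $6$, and at most $2$ if it is an output. The graph of $\Theta_S$ has maximum degree at most $\max\{6,|S|+1\}\le d$.

*5) Proof of (b):* Split $Z$ into its input coordinates $Z_{\rm in}$ and its remaining coordinates $Z_{\rm rest}$. Solving (12) at an output $o=(t,y)$ gives
$$X_o=\sigma\langle y^\otimes,Z_{\rm in}\rangle+\langle\nu_o,Z_{\rm rest}\rangle .$$
Each entry of $\nu_o$ is a signed count of the directed paths from one vertex to $o$. Distinct such paths use distinct leaves, so the entries are at most $p$ in absolute value.

Summing over $o\in S$ and using (6) and (9), we obtain
$$\mathbf 1_S^TX=\langle a,Z\rangle,\qquad a=(\sigma U,\nu),\qquad\|\nu\|\le|S|\,p^{3/2}\le p^3 .$$
Hence $\mathbf 1_S=B^Ta$ and $\Theta_S=B^T(I+aa^T)B$. Under $\Theta_S$, the covariance of $Z$ is therefore
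$$(I+aa^T)^{-1}=I-vv^T,\qquad v=\frac a{\sqrt{1+\|a\|^2}}.$$
Finally, $\|U\|\le3^k(Ns)^q\le p$. It follows that $1-\|v\|^2\ge(1+p^{10}+p^6)^{-1}\ge p^{-11}$.

*6) Proof of (c):* Since $\|a\|\ge\sigma\|U\|\ge\sigma$,
$$|\langle v,v'\rangle|\le\frac{\sigma^2|\langle U,U'\rangle|+p^6}{\sigma^2\|U\|\|U'\|}\le|\omega|+p^{-2}.\tag{13}$$

Let $1\le j\le d^c\log p$. By (11), we have $j\le Rs$ with $R=Cd^c\log d\ge1$. Since $s\ge N^4$,
$$N^2+j\le2Rs\qquad\text{and}\qquad(N^2+j)^2\le2s+2Rsj\le4Rsj .$$
Together these give $((N^2+j)/s)^q\le2(2R)^{q-1}j/s$. Lemma 4 and (11) now yield, for large $d$,
$$\big(\mathbb E\,\omega^{2j}\big)^{1/j}
\le C\,d^{-\gamma'+c(q-1)}(\log d)^q\,\frac j{\log p}
=\frac{C(\log d)^q}{d^{c}}\cdot\frac j{d^{\gamma+2c}\log p}
\le\frac j{4d^{\gamma+2c}\log p}.$$
The right-hand side is also at least $p^{-4}$. Applying Minkowski's inequality in $L^{2j}$ to (13) proves (4). This completes the proof of Proposition 1. ∎

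## V. Discussion

For Gaussian graphical models with strong edges, exhaustive search needs a sample size linear in the degree, while efficient statistical query decoders and low-degree tests need an exponent above three. The obstruction in our ensemble is the search for $S$. The sum $\mathbf 1_S^TX$ has variance below $1$ under $\Theta_S$ and at least $p^8$ under $\Theta_0$, so a correct guess can be confirmed with one query of constant accuracy.

The results have two limitations. First, they concern two restricted models of computation. We have not derived them for all polynomial-time algorithms from an assumption such as the planted clique conjecture. Second, they do not decide whether some polynomial in $d$ and $\log p$ suffices for efficient selection.

We do not claim that $\gamma^*$ is optimal. It is the limiting value of $2\log(1/\rho(T))/\log m$ for our tensors, where $m$ is the number of terms in (6). Nonnegative tensors of comparably small dimension, with decompositions of the form (6) and a larger ratio, would raise the exponent by the same proof. If the ratio can be made arbitrarily large, then no polynomial sample size suffices in either model.
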